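\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\Pol{\mathcal{P}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Total mass and universal consistency in local log-density estimation. A sharp condition on the kernel.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Parzen--Rosenblatt estimator is \(L_1\)-consistent for every density, whichever kernel is used. We ask whether this is true of Loader's local log-polynomial estimator on the line. We answer the question for all degrees and all kernels comparable to \((1-t^2)^\alpha\).

For degree two or higher, the estimator is consistent for every density if and only if \(\alpha>2\). The same condition is necessary and sufficient for the integral of the estimate to be bounded over all samples. Thus the triweight and tricube kernels give universal consistency, while the indicator, Epanechnikov and biweight kernels do not. Averaging over the bandwidth restores it for all of them. The main tool is a two-sided bound for a maximum entropy density in terms of its moments, which holds uniformly up to the boundary of the moment cone.
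\end{abstract}

\section{Introduction}

A linear kernel density estimator needs no assumptions on the density. If the kernel is itself a density, \(h_n\to0\) and \(nh_n\to\infty\), then the \(L_1\) error tends to zero for every \(f\) (Devroye \cite{Devroye}). The \textit{local likelihood estimator} of Loader \cite{Loader} and Hjort and Jones \cite{HJ} fits a polynomial to the log-density in a moving window. It has the small bias of a higher-order kernel and stays nonnegative. However, it is nonlinear, has no closed form in general, and need not integrate to one.

Its asymptotic theory for smooth densities is developed in \cite{Loader,HJ,PKJ,HT,SZD}. Dovgal \cite{Dovgal} gives finite-sample Fisher and Wilks theorems at a point, when the density oscillates little over the window and the effective sample size is large. He suggests that the indicator kernel is probably the best one at a single point. He leaves open what happens when many points are estimated together, and notes that his approach breaks down where the density is low.

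This leads to the following question.
\begin{quote}
\textit{For which kernels is the local log-density estimator \(L_1\)-consistent for every density?}
\end{quote}
We have not found it in the literature. The works above expand the likelihood around a nearly flat fit. An \(L_1\) bound must also cover the windows in which the fit consists of a few narrow spikes.

The answer depends on how fast the kernel vanishes at the edge of its support. Here is an informal reason. Take a quadratic fit with \(h=1\) and two observations, at \(0\) and \(1\). In the window centred at a small \(x>0\), the second observation has weight of order \(x^\alpha\). The fit is then a Gaussian spike near \(0\) of width \(x^{\alpha/2}\). For \(\alpha=2\) the spike widens exactly as fast as \(x\) moves away from it, so the estimate at \(x\) is of order \(1/x\) and is not integrable. We show that this effect can be produced for every \(\alpha\le2\) in every degree at least two. We also show that for \(\alpha>2\) no configuration of the data, in any degree, produces a large integral.

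The proof compares the fit with a \textit{Christoffel polynomial} of the data in the window. It is built from quadratic forms of the kind that define the constant \(\mathfrak c_1\) in \cite{Dovgal}, with half the degree and with the data in place of Lebesgue measure. It is classical that such polynomials control the largest atom compatible with given moments \cite{KS}; for their use in data analysis see \cite{LP}. Log-polynomial fits to a bounded log-density were studied by Barron and Sheu \cite{BS}, and the difficulty of matching singular moments is discussed in \cite{BP}. We need a bound that stays valid arbitrarily close to singular moments.

The results have two limitations. We treat dimension one, the principal example of \cite{Dovgal}, and we do not compute the constants.

\subsection{Objects and the estimator}

Let \(\Pol_m\) be the space of real polynomials of degree at most \(m\). The number of parameters is \(p=m+1\), and it is fixed throughout. Let \(\Pol_m^+\) consist of those polynomials in \(\Pol_m\) that are nonnegative on \([-1,1]\). The kernel \(K\ge0\) vanishes outside \((-1,1)\) and is described in section \ref{sec:kernel}.

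For a finite measure \(\mu\) on \(\R\), a point \(x\) and a bandwidth \(h\), define the \textit{local measure} \(\mu_{x,h}\) on \((-1,1)\) by
\[
\int\varphi\,d\mu_{x,h}=\frac1h\int K\Big(\frac{s-x}{h}\Big)\varphi\Big(\frac{s-x}{h}\Big)\mu(ds).
\]
The \textit{fit} of a measure \(\rho\) on \((-1,1)\) is the maximizer over \(q\in\Pol_m\) of
\begin{equation}\label{eq:lik}
L(q)=\int q\,d\rho-\int Ke^{q}\,dt .
\end{equation}
We call \(\rho\) \textit{nondegenerate} if \(\int Q\,d\rho>0\) for all nonzero \(Q\in\Pol_m^+\). By lemma \ref{lem:exist}, the fit exists exactly in this case, and it is characterized by
\begin{equation}\label{eq:mom}
\int R\,Ke^{q}\,dt=\int R\,d\rho\qquad\text{for all }R\in\Pol_m .
\end{equation}

Put \(T_h\mu(x)=e^{q(0)}\), where \(q\) is the fit of \(\mu_{x,h}\), and put \(T_h\mu(x)=0\) if there is no fit. Let \(\mu_n\) be the empirical measure of an i.i.d.\ sample \(X_1,\dots,X_n\) from a density \(f\). \textit{Loader's estimator} and its \textit{bandwidth average} are
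\[
\hat f_n=T_{h_n}\mu_n,\qquad \bar f_n=\int_1^2T_{\tau h_n}\mu_n\,d\tau .
\]

We use the following properties without comment. The operator \(T_h\) is positively homogeneous and commutes with translations. The value \(T_h\mu(x)\) depends only on the restriction of \(\mu\) to \((x-h,x+h)\). If \(\mu'\) is the image of \(\mu\) under \(s\mapsto s/h\), then \(T_h\mu(x)=h^{-1}T_1\mu'(x/h)\).

\subsection{Plan of the article}

There are two levels. Section \ref{sec:level1} states two conditions on the operator \(T_h\), and section \ref{sec:level2} introduces the quantities in terms of which they are checked. Section \ref{sec:main} contains the pointwise bound for the fit, the theorem on total mass, and the two theorems that answer the question. The lemmas behind the theorem on total mass are in section \ref{sec:check}. Facts about polynomials are collected in the appendix.

\section{Conditions, Level 1}\label{sec:level1}

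\subsection{Bounded Mass Condition}

\begin{description}
\item[\((\mathcal M)\)] There is a constant \(C\) such that, for all finite measures \(\mu\) and all \(h>0\),
\[
\int_\R T_h\mu(x)\,dx\le C\mu(\R).
\]
\end{description}
In particular, \(\int\hat f_n\le C\) for every sample. For a linear kernel estimator this is immediate from Fubini's theorem.

\subsection{Averaged Mass Condition}

\begin{description}
\item[\((\overline{\mathcal M})\)] There is a constant \(C\) such that, for all finite measures \(\mu\) and all \(h>0\),
\[
\int_1^2\!\!\int_\R T_{\tau h}\mu(x)\,dx\,d\tau\le C\mu(\R).
\]
\end{description}
This weaker condition allows the mass to be large for exceptional bandwidths.

\section{Constants, Level 2}\label{sec:level2}

\subsection{Edge Exponent of the Kernel}\label{sec:kernel}

We always assume that \(K\) is continuous on \((-1,1)\) and that, for some \(\alpha\ge0\) and \(\kappa\ge1\),
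\begin{equation}\label{eq:K}
\kappa^{-1}(1-t^2)^\alpha\le K(t)\le\kappa(1-t^2)^\alpha,\qquad |t|<1 .
\end{equation}
The indicator kernel has \(\alpha=0\), the triangular and Epanechnikov kernels have \(\alpha=1\), and the biweight kernel has \(\alpha=2\). The triweight and tricube kernels have \(\alpha=3\).

The letters \(c,C\) denote positive constants that depend only on \(m,\alpha,\kappa\) and may change from line to line. We write \(A\asymp B\) for \(cB\le A\le CB\).

\subsection{Christoffel Polynomial}

Let \(m\ge1\). Define weights \(\omega_i\) and degrees \(k_i\) by
\[
(\omega_1,k_1;\ \omega_2,k_2)=
\begin{cases}
(1,\ r;\ 1-t^2,\ r-1),& m=2r,\\
(1+t,\ r;\ 1-t,\ r),& m=2r+1 .
\end{cases}
\]
By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Szego}, every \(Q\in\Pol_m^+\) equals \(\omega_1A_1^2+\omega_2A_2^2\) with \(A_i\in\Pol_{k_i}\). For a nondegenerate \(\rho\) and \(\Psi_i=(1,t,\dots,t^{k_i})^\top\), put
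\[
P_i(t)=\Psi_i(t)^\top\Big[\int\omega_i\Psi_i\Psi_i^\top d\rho\Big]^{-1}\Psi_i(t)
=\sup_{0\ne A\in\Pol_{k_i}}\frac{A(t)^2}{\int\omega_iA^2\,d\rho}.
\]
The Christoffel polynomial of \(\rho\) is \(\Lambda=\omega_1P_1+\omega_2P_2\in\Pol_m\). Taking traces, and using the representation of \(Q\), we get
\begin{equation}\label{eq:chr}
\int\Lambda\,d\rho=m+1,\qquad Q(t)\le\Lambda(t)\int Q\,d\rho\quad(Q\in\Pol_m^+,\ |t|\le1).
\end{equation}
If \(\rho\) has mass \(M\), then \(\Lambda\ge1/M\) on \([-1,1]\), and the Christoffel polynomial of \(\rho/M\) is \(M\Lambda\).

\subsection{Local Scale}

For a polynomial \(R\), let \(\delta_R(t)\in[0,\infty]\) be the distance from \(t\) to the set of its complex zeros. For \(|t|\le1\) put
\[
\ell(t)=\min\{1,\delta_\Lambda(t)\},\qquad
v(t)=-\log\ell(t)-\alpha\log\big(\ell(t)+1-|t|\big).
\]
Up to constants, \(e^{v(t)}\) is the height of a spike at \(t\) which has width \(\ell(t)\) and unit mass with respect to \(K\,dt\).

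\section{Main Theorems}\label{sec:main}

\subsection{Pointwise Bounds for the Fit}

\begin{theorem}\label{th:point}
Let \(m\ge1\), and let \(q\) be the fit of a nondegenerate probability measure \(\rho\). Then
\begin{equation}\label{eq:struct}
|q(t)-v(t)|\le C\Lambda(t),\qquad |t|\le1,
\end{equation}
and
\begin{equation}\label{eq:point}
\frac{e^{-C\Lambda(0)}}{\ell(0)}\le e^{q(0)}\le\frac{C}{\ell(0)\sqrt{\Lambda(0)}} .
\end{equation}
\end{theorem}

\begin{remark}
The constant does not depend on \(\rho\), so the theorem can be used where small oscillation conditions fail. For \(m=2\) and a narrow Gaussian fit, the two sides of \eqref{eq:point} have a Gaussian and a Cauchy profile. In higher degrees the fit may have several spikes of very different heights. The function \(v\) accounts for these differences.
\end{remark}

\begin{proof}
By lemma \ref{lem:interp} there is \(U\in\Pol_m\) with \(|U-v|\le C\Lambda\) on \([-1,1]\). Put
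\[
\Gamma=1+\max_{[-1,1]}|q-U|/\Lambda<\infty .
\]
We show that \(\Gamma\le C(1+\log\Gamma)\).

Fix \(t\in[-1,1]\) and let \(J_t=\{s\in[-1,1]:|s-t|\le\ell(t)/2\}\). On \(J_t\) we have \(\Lambda\asymp\Lambda(t)\) by lemma \ref{lem:poly}(b). We also have \(|v-v(t)|\le C\) there, because \(\ell\) is \(1\)-Lipschitz. Hence \(|q-v(t)|\le C\Gamma\Lambda(t)\) on \(J_t\), and lemma \ref{lem:poly}(a) gives
\begin{equation}\label{eq:der}
|q'|\le C\Gamma\Lambda(t)/\ell(t),\qquad |q''|\le C\Gamma\Lambda(t)/\ell(t)^2\qquad\text{on }J_t .
\end{equation}
So \(q\ge q(t)-C\) at the points of \(J_t\) within distance \(w=\ell(t)/(2\Gamma\Lambda(t))\) of \(t\). By \eqref{eq:K},
\[
1=\int Ke^q\ge c\,e^{q(t)}w\,(w+1-|t|)^\alpha\ge c\,e^{q(t)-v(t)}\big(\Gamma\Lambda(t)\big)^{-1-\alpha}.
\]
Since \(\Lambda\ge1\), it follows that for a suitable \(C\) the polynomial
\[
Q=U+C\Lambda+(1+\alpha)\log\Gamma-q
\]
belongs to \(\Pol_m^+\).

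Next we bound the mean of \(Q\). We have \(Ke^v\le C/\ell\). Jensen's inequality for the probability density \(Ke^q\), together with lemma \ref{lem:poly}(d), gives
\[
\int(v-q-\log\Lambda)\,Ke^q\,dt\le\log\int_{-1}^1\frac{Ke^v}{\Lambda}\,dt\le C .
\]
Moreover \(|U-v|+\log\Lambda\le C\Lambda\), and \(\int\Lambda Ke^q=m+1\) by \eqref{eq:mom} and \eqref{eq:chr}. Therefore
\[
\int Q\,d\rho=\int Q\,Ke^q\,dt\le C(1+\log\Gamma).
\]
Now \eqref{eq:chr} gives \(0\le Q\le C(1+\log\Gamma)\Lambda\), and so \(\Gamma\le C(1+\log\Gamma)\). Thus \(\Gamma\le C\). This proves \eqref{eq:struct}, and at \(t=0\) it gives the lower bound in \eqref{eq:point}.

For the upper bound, let \(w=\ell(0)/(2\sqrt{\Lambda(0)})\). Choose the one of the intervals \([0,w]\), \([-w,0]\) on which \(q'(0)t\ge0\). By the second bound in \eqref{eq:der}, \(q\ge q(0)-C\) on this interval. Hence
\[
m+1=\int\Lambda Ke^q\,dt\ge c\,\Lambda(0)\,w\,e^{q(0)},
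\]
which is the required inequality. \textbf{Theorem \ref{th:point} is proved.}
\end{proof}

\subsection{Total Mass}

\begin{theorem}\label{th:mass}
Condition \((\mathcal M)\) holds if and only if \(m\le1\) or \(\alpha>2\). Condition \((\overline{\mathcal M})\) holds for all \(m\ge0\) and \(\alpha\ge0\).
\end{theorem}

\begin{remark}
The negative part extends to product kernels in \(\R^d\) with polynomials of total degree at most \(m\). Indeed, by \eqref{eq:mom} the estimate for a product measure is the product of the one-dimensional estimates. We make no positive claim for \(d\ge2\).
\end{remark}

\begin{proof}
Let \(m\le1\) and \(q=q(0)+bt\). As in \cite[Section 5.2]{HJ}, equation \eqref{eq:mom} with \(R=1\) shows that \(e^{q(0)}\int Ke^{bt}dt\) is the mass of \(\mu_{x,h}\). Since \(\int Ke^{bt}dt\ge c\) for all \(b\), Fubini's theorem gives \((\mathcal M)\), and hence \((\overline{\mathcal M})\).

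Let \(m\ge2\). For \(\alpha\le2\), condition \((\mathcal M)\) fails by lemma \ref{lem:fail}. For the positive claims put \(I=[-0.01,0.01]\) and \(\mathcal H=[1,1.01]\). Lemmas \ref{lem:fixed} and \ref{lem:avg}, with homogeneity and locality, give
\[
\int_IT_1\mu\,dx\le C\mu([-2,2])\quad\text{if }\alpha>2,\qquad
\int_{\mathcal H}\int_IT_h\mu\,dx\,dh\le C\mu([-2,2]),
\]
provided that \(\mu\) dominates a positive multiple of Lebesgue measure on \([-2,2]\). To remove this proviso, add a small such multiple to \(\mu\) and let it tend to zero, using lemma \ref{lem:exist}(b) and Fatou's lemma.

It remains to sum over translates of \(I\) that tile the line, to rescale, and to cover \([1,2]\) by finitely many dilates of \(\mathcal H\). \textbf{Theorem \ref{th:mass} is proved.}
\end{proof}

\subsection{Universal Consistency}

\begin{theorem}\label{th:cons}
Let \(h_n\to0\) and \(nh_n\to\infty\), and let \(f\) be any density on \(\R\). If \(m\le1\) or \(\alpha>2\), then for each \(\eps>0\) there is \(c_\eps>0\) such that
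\[
\P\big(\|\hat f_n-f\|_1>\eps\big)\le e^{-c_\eps n}\qquad\text{for all large }n .
\]
For \(\bar f_n\) the same bound holds for all \(m\) and \(\alpha\).
\end{theorem}

\begin{remark}
Consequently the error tends to zero almost surely. By theorem \ref{th:mass} it is bounded, so it also tends to zero in mean.
\end{remark}

\begin{proof}
Let \(S=T_1\) in the first case and \(S=\int_1^2T_\tau\,d\tau\) in the second. Let \(g_N\mu\) be the histogram of \(\mu\) with bins \([i/N,(i+1)/N)\). We claim that there is an integer \(N=N(\eps)\) such that
\begin{equation}\label{eq:flat}
\int_{-2}^3|g_N\mu-1|\le1/N\quad\Longrightarrow\quad|T_\tau\mu(x)-1|\le\eps\quad(0\le x\le1,\ 1\le\tau\le2).
\end{equation}
Otherwise there is a counterexample \((\mu^{(N)},x_N,\tau_N)\) for each \(N\). The restrictions of \(\mu^{(N)}\) to \([-2,3)\) converge weakly to Lebesgue measure on that interval, for which the fit is \(q=0\). Along a subsequence on which \(x_N\) and \(\tau_N\) converge, this contradicts lemma \ref{lem:exist}(b).

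It follows that, for every \(\mu\) and every number \(y\ge0\),
\begin{equation}\label{eq:stab}
\int_0^1|S\mu-y|\le\eps y+CND,\qquad\text{where }D=\int_{-2}^3|g_N\mu-y| .
\end{equation}
Indeed, if \(ND<y\), apply \eqref{eq:flat} to \(\mu/y\). If \(y\le ND\), then \(\mu([-2,3))\le5y+D\le6ND\), and theorem \ref{th:mass} applies to the restriction of \(\mu\) to \([-2,3)\).

Write \(h=h_n\). Let \(f_h\) be the step function equal to the mean of \(f\) on each cell \([jh,(j+1)h)\), and let \(\hat g_n\) be the sample histogram with bin width \(h/N\). Rescale \eqref{eq:stab} to each cell, take for \(y\) the value of \(f_h\) there, and sum over the cells:
\[
\|\hat f_n-f_h\|_1\le\eps+CN\sum_{i=-2}^2\|\hat g_n-f_h(\cdot-ih)\|_1 .
\]
In the second case the same holds for \(\bar f_n\). Since \(f_h(\cdot-ih)\to f\) in \(L_1\), the error is at most \(\eps+CN\|\hat g_n-f\|_1+o(1)\), where the last term is deterministic.

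If the bin width \(b_n\) of a histogram satisfies \(b_n\to0\) and \(nb_n\to\infty\), then \(\E\|\hat g_n-f\|_1\to0\) for every density \cite{AJ,DG}. Changing one observation changes \(\|\hat g_n-f\|_1\) by at most \(2/n\). By McDiarmid's inequality \cite{McD}, it exceeds its mean by \(u\) with probability at most \(e^{-nu^2/2}\). This gives the claim with \(2\eps\) in place of \(\eps\). \textbf{Theorem \ref{th:cons} is proved.}
\end{proof}

\subsection{Inconsistency Result}

\begin{theorem}\label{th:incons}
Let \(m\ge2\) and \(\alpha\le2\). Let \(h_n\to0\) and \(nh_n^{k+1}\to\infty\) for some integer \(k\ge0\). Then there are a density \(f\in C^\infty(\R)\), with \(f,f',\dots,f^{(k)}\) bounded by \(1\) in absolute value, and a sequence \(n_j\to\infty\) such that
\[
\int\hat f_{n_j}\to\infty\qquad\text{almost surely}.
\]
\end{theorem}

\begin{remark}
The case \(k=0\) covers every bandwidth sequence allowed in theorem \ref{th:cons}. For \(h_n\) of order \(n^{-1/(2p+1)}\), which balances the two error terms in \cite{Dovgal}, one can take \(k=2p-1\). The density depends on the sequence \(h_n\).

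Dividing the estimate by \(Z_n=\int\hat f_n\) does not help. By Chebyshev's inequality and lemma \ref{lem:exist}(a), \(\hat f_n(x)\to f(x)\) in probability wherever \(f(x)>0\). Hence \(\int\min(f,\hat f_{n_j}/Z_{n_j})\to0\) in probability.
\end{remark}

\begin{proof}
By lemma \ref{lem:exist}(b), the set
\[
O_j=\Big\{\nu\text{ a finite measure on }[-2,2]:\ \int_0^1T_1\nu\,dx>4^j\Big\}
\]
is weakly open. Normalizing and mollifying the measure of lemma \ref{lem:fail}, we find in \(O_j\) a smooth probability density \(\varphi_j\) with compact support in \((-2,2)\). Let \(A_j=\max_{i\le k}\|\varphi_j^{(i)}\|_\infty\).

Take \(n=n_j>n_{j-1}\) with \(h=h_n\le1\), to be fixed below, and put \(N=\lceil A_jh^{-k-1}\rceil\). Choose \(N\) multiples \(z\) of \(5\) that were not used for smaller \(j\). On each block \([z-2h,z+2h]\) put
\[
f(x)=\frac{2^{-j}}{Nh}\,\varphi_j\Big(\frac{x-z}{h}\Big).
\]
Do this for \(j=1,2,\dots\), and put \(f=0\) elsewhere. Then \(f\) is a density with the stated smoothness.

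For a block of stage \(j\), let \(\nu\) be the restriction to \([-2,2]\) of \((2^jN/n)\sum_{l\le n}\delta_{(X_l-z)/h}\). Its law does not depend on the other stages. For bounded \(\phi\), the variable \(\int\phi\,d\nu\) has mean \(\int\phi\varphi_j\) and variance at most \(2^j\|\phi\|_\infty^2N/n\). For fixed \(j\) we have \(N/n\to0\) as \(n\to\infty\). So we can fix \(n_j\) such that \(\P(\nu\notin O_j)\le2^{-j-1}\).

By Markov's inequality, with probability at least \(1-2^{-j}\) we have \(\nu\in O_j\) for at least \(N/2\) blocks. For each of them,
\[
\int_z^{z+h}\hat f_{n_j}=\frac{2^{-j}}N\int_0^1T_1\nu>\frac{2^j}{N}.
\]
Thus \(\int\hat f_{n_j}\ge2^{j-1}\) with that probability, and the Borel--Cantelli lemma applies. \textbf{Theorem \ref{th:incons} is proved.}
\end{proof}

\section{Checking the Conditions}\label{sec:check}

In this section \(m\ge2\). In sections \ref{sec:split}--\ref{sec:avg}, \(\mu\) is a probability measure on \([-2,2]\) which dominates a positive multiple of Lebesgue measure there. Recall that \(I=[-0.01,0.01]\) and \(\mathcal H=[1,1.01]\).

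\subsection{Separating the Centre from the Edges}\label{sec:split}

As the window moves, the weights of central observations change only by bounded factors, while those near the edges do not. We show that the edges act only through finitely many scalar functions.

Fix \(i\in\{1,2\}\). Then \(K\omega_i\asymp(1-t)^a(1+t)^b\) with \(a,b\in\{\alpha,\alpha+1\}\). Put
\[
W_{x,h}(s)=(h+x-s)^a(h-x+s)^b\quad\text{for }|s-x|<h,
\]
and \(W_{x,h}(s)=0\) otherwise. Fix also a radius
\[
\varrho\in\Big\{\frac12+\frac{l}{4m}:\ l=0,\dots,m\Big\}.
\]
For \(0\le j\le k_i\), let \(\pi_j\) be the monic orthogonal polynomial of degree \(j\) for the restriction of \(\mu\) to \([-\varrho,\varrho]\). Its zeros are simple and lie in that interval. Put
\[
\beta_j=\int_{|s|\le\varrho}\pi_j^2\,d\mu,\qquad
\eta_j(x,h)=\inf_{\substack{G\in\Pol_{k_i-j}\\ G(0)=1}}\int_{|s|>\varrho}G^2W_{x,h}\,d\mu,\qquad H_j=\beta_j+\eta_j .
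\]
As \(i,\varrho,j\) vary, we obtain at most \(C\) \textit{pairs} \((\pi,H)\). The polynomials \(\pi\) do not depend on \(x\) or \(h\).

Let \(\Lambda_{x,h}(s)\) be the Christoffel polynomial of \(\mu_{x,h}\), evaluated at \((s-x)/h\).

\begin{lemma}\label{lem:split}
For \(x\in I\), \(h\in\mathcal H\) and \(|s|\le1/8\),
\begin{equation}\label{eq:split}
\Lambda_{x,h}(s)\asymp\sum_{(\pi,H)}\frac{\pi(s)^2}{H(x,h)} .
\end{equation}
Moreover, for each pair and each zero \(z\ne s\) of \(\pi\),
\begin{equation}\label{eq:cluster}
\Lambda_{x,h}(s)\ge\frac{c\,\pi(s)^2}{(s-z)^2\big(\pi'(z)^2+H(x,h)\big)} .
\end{equation}
\end{lemma}

\begin{proof}
Put \(\|A\|^2=\int A^2W_{x,h}\,d\mu\). For \(|s|\le1/8\), the value \(\Lambda_{x,h}(s)\) is comparable to the sum over \(i\) of \(\sup_{A\in\Pol_{k_i}}A(s)^2/\|A\|^2\). Note that \(W_{x,h}\asymp1\) on \([-\varrho,\varrho]\).

\textit{Lower bounds.} Let \(G\) attain \(\eta_j\). It has no complex zero \(\zeta\) with \(|\zeta|<1/4\). Indeed, such a zero gives \(|1-s/\zeta|>1\) for \(|s|>\varrho\), and removing this factor (with its conjugate, if \(\zeta\notin\R\)) would decrease the integral. Hence \(|G|\le C\) on \([-2,2]\) and \(|G|\ge c\) on \([-1/8,1/8]\).

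Let \(B\) be monic, of degree at most \(j\), with all zeros in \([-1,1]\). The choice \(A=BG\) gives
\[
\Lambda_{x,h}(s)\ge c\,B(s)^2\Big/\Big(\int_{[-\varrho,\varrho]}B^2d\mu+\eta_j\Big).
\]
With \(B=\pi_j\) we get the lower bound in \eqref{eq:split}. For \eqref{eq:cluster} take \(B(s)=\pi_j(s)/(s-z)\). The Gauss quadrature at the zeros of \(\pi_j\) is exact on \(\Pol_{2j-1}\) and has positive weights \cite[Section 3.4]{Szego}. Their sum is at most \(1\), so \(\int_{[-\varrho,\varrho]}B^2d\mu\le\pi_j'(z)^2\).

\textit{Upper bound.} Let \(0\ne A\in\Pol_{k_i}\). The \(m+1\) annuli \(\big||\zeta|-\varrho\big|<1/(8m)\) are disjoint, so one of them contains no zero of \(A\). Use this \(\varrho\). Up to a constant factor, \(A=BG\), where \(B\) is monic of some degree \(j\) and carries the zeros with \(|\zeta|<\varrho\), and \(G(0)=1\). Then \(|G|\asymp1\) on \([-\varrho,\varrho]\), and \(|B|\ge c\) on the rest of the line. Hence
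\[
\|A\|^2\ge c\Big(\int_{[-\varrho,\varrho]}B^2d\mu+\eta_j\Big).
\]
Write \(B=\sum_{l\le j}b_l\pi_l\). All these polynomials are monic with bounded coefficients, so solving the triangular system gives \(|b_l|\le C\). Also \(\eta_l\le\eta_j\) for \(l\le j\). Therefore \(\|A\|^2\ge c\sum_lb_l^2H_l\). By the Cauchy--Schwarz inequality,
\[
A(s)^2\le CB(s)^2\le C\|A\|^2\sum_{l\le j}\pi_l(s)^2/H_l .
\]
\textbf{Lemma \ref{lem:split} is proved.}
\end{proof}

\subsection{Reduction to Level Sets}

Let \((\pi,H)\) be a pair, let \(z\) be a zero of \(\pi\), and put \(\lambda=\pi'(z)^2\). For \(D\ge2\) define
\[
\mathcal S_D=\Big\{(x,h)\in I\times\mathcal H:\ \frac1D\le\frac{H(x,h)}{\lambda(x-z)^2}\le D\Big\},\qquad
\sigma_D(h)=\int_{(x,h)\in\mathcal S_D}\frac{dx}{|x-z|}.
\]
One can think of \(\sqrt{H/\lambda}\) as the width of a spike at \(z\). Then \(\sigma_D\) counts the scales at which this width is comparable to the distance from \(x\) to the spike.

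\begin{lemma}\label{lem:red}
For \(h\in\mathcal H\),
\[
\int_IT_h\mu\,dx\le C+C\sum_{(\pi,H,z)}\ \sum_{l\ge1}2^{-l/m}\,\sigma_{2^l}(h).
\]
\end{lemma}

\begin{proof}
Write \(\Lambda=\Lambda_{x,h}\). The mass \(M\) of \(\mu_{x,h}\) is at most \(C\), so \(\Lambda(x)\ge c\). Theorem \ref{th:point}, applied to \(\mu_{x,h}/M\), gives
\[
T_h\mu(x)\le C\Lambda(x)^{-1/2}\big(1+1/\delta_\Lambda(x)\big).
\]
We may assume that \(x\) is not a zero of any \(\pi\). For each pair with \(\deg\pi\ge1\), let \(z\) be a zero nearest to \(x\), and put
\[
u=|x-z|<1,\qquad Y=\pi(x)^2/H(x,h),\qquad r_\pi=u\max(1,Y^{-1/m}).
\]
Since \(2\deg\pi\le m\), for \(|s-x|\le r_\pi\) we have
\[
\pi(s)^2/H(x,h)\le Y(1+r_\pi/u)^m\le2^m\max(1,Y).
\]
Let \(r\) be the minimum of \(1/10\) and all the \(r_\pi\). By \eqref{eq:split}, \(\Lambda\le C\Lambda(x)\) on \([x-r,x+r]\). Lemma \ref{lem:poly}(c) gives \(\delta_\Lambda(x)\ge cr\), and therefore
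\begin{equation}\label{eq:terms}
T_h\mu(x)\le C+C\sum_{(\pi,H)}\frac{\min(1,Y^{1/m})}{u\sqrt{\Lambda(x)}} .
\end{equation}
Consider one term, on the set of \(x\) with a given nearest zero \(z\). Let \(\Delta\) be the distance from \(z\) to the other zeros of \(\pi\), with \(\Delta=\infty\) if there are none.

\textit{Case \(u\ge\Delta/2\).} In the product
\[
\frac{u|\pi'(z)|}{|\pi(x)|}=\prod_{z'\ne z}\frac{|z-z'|}{|x-z'|}
\]
over the other zeros, each factor is at most \(2\), and one is at most \(\Delta/u\). So \eqref{eq:cluster} and \(\Lambda(x)\ge c\) give
\[
\Lambda(x)^{-1/2}\le C\big(\Delta/u+\min(1,uY^{-1/2})\big)\le C\big(\Delta/u+(u^2/Y)^{1/m}\big).
\]
The term in \eqref{eq:terms} is thus at most \(C(\Delta u^{-2}+u^{2/m-1})\). Its integral over \(\Delta/2\le u\le1\) is at most \(C\).

\textit{Case \(u<\Delta/2\).} Here \(Y\asymp Y_0:=\lambda u^2/H(x,h)\). Since \(\Lambda(x)\ge c\max(1,Y)\), the term is at most
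\[
\frac Cu\min(Y_0,1/Y_0)^{1/m}\le\frac Cu\sum_{l\ge1}2^{-l/m}\,\mathbf 1\{(x,h)\in\mathcal S_{2^l}\}.
\]
Integration in \(x\) gives the claim. \textbf{Lemma \ref{lem:red} is proved.}
\end{proof}

\subsection{Bounded Mass Condition for \(\alpha>2\)}

\begin{lemma}\label{lem:fixed}
If \(\alpha>2\), then \(\sigma_D(1)\le C\log D\), and hence \(\int_IT_1\mu\,dx\le C\).
\end{lemma}

\begin{remark}
As \(x\) moves away from \(z\), data enter the window at one edge and leave at the other, so \(H\) need not be monotone. We use the index of a quadratic form to show that its behaviour changes only a bounded number of times.
\end{remark}

\begin{proof}
We treat \(x=z+u\in I\) with \(u>0\); the other side is symmetric. Put \(y=1+z-s\) and \(y_\pm=\max(\pm y,0)\). For \(s>\varrho\) we have
\[
W_{x,1}(s)\asymp(y+u)_+^a\asymp y_+^a+(u-y_-)_+^a ,
\]
and for \(s<-\varrho\) we have \(W_{x,1}(s)\asymp(1-z-u+s)_+^b\). Define two nonnegative quadratic forms on \(\Pol_{k_i-j}\):
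\begin{align*}
E_u(G)&=\int_{s>\varrho}(u-y_-)_+^a\,G^2d\mu,\\
F_u(G)&=\beta_jG(0)^2+\int_{s>\varrho}y_+^a\,G^2d\mu+\int_{s<-\varrho}(1-z-u+s)_+^b\,G^2d\mu .
\end{align*}
Then \(H(x,1)\asymp\tilde H(u):=\inf\{E_u(G)+F_u(G):G(0)=1\}\). After replacing \(D\) by \(CD\), we may use \(\tilde H\) in place of \(H\).

As functions of \(u\), the form \(u^{-\alpha}E_u\) is nondecreasing and \(F_u\) is nonincreasing. So the number of positive eigenvalues of \(E_u-F_u\) is nondecreasing. The range of \(u\) splits into at most \(m+2\) intervals on which this number is constant.

Take \(u_1<u<u_2\) in one such interval, with \((u/u_1)^\alpha\ge4\) and \((u_2/u)^\alpha\ge4\). We claim that
\begin{equation}\label{eq:three}
\tilde H(u)\ge\tfrac1{16}\min\big\{(u/u_1)^\alpha\tilde H(u_1),\ \tilde H(u_2)\big\}.
\end{equation}
Since the number of positive eigenvalues is the same at \(u_1\) and \(u_2\), there are subspaces \(V_1,V_2\) of complementary dimensions such that \(E_{u_1}>F_{u_1}\) on \(V_1\setminus\{0\}\) and \(E_{u_2}\le F_{u_2}\) on \(V_2\). By monotonicity,
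\[
E_u\ge(u/u_1)^\alpha E_{u_1}\ge4F_u\quad\text{on }V_1,\qquad
F_u\ge F_{u_2}\ge E_{u_2}\ge4E_u\quad\text{on }V_2,
\]
and \(V_1\cap V_2=\{0\}\). So any \(G\) with \(G(0)=1\) can be written as \(G_1+G_2\) with \(G_l\in V_l\). Put \(e=E_u(G_1)^{1/2}\) and \(g=F_u(G_2)^{1/2}\). The triangle inequality gives \(E_u(G)^{1/2}\ge e-g/2\) and \(F_u(G)^{1/2}\ge g-e/2\). Hence
\[
E_u(G)+F_u(G)\ge(e+g)^2/8 .
\]
On the other hand,
\[
\tilde H(u_1)G_1(0)^2\le2E_{u_1}(G_1)\le2(u_1/u)^\alpha e^2,\qquad
\tilde H(u_2)G_2(0)^2\le2F_{u_2}(G_2)\le2g^2 .
\]
Since \(G_1(0)+G_2(0)=1\), the number \((e+g)^2\) is at least half of the minimum in \eqref{eq:three}. This proves \eqref{eq:three}.

Suppose that \(\tilde H(u)/(\lambda u^2)\) lies in \([1/D,D]\) at all three points. Dividing \eqref{eq:three} by \(\lambda u^2\), we get
\[
\min\big\{(u/u_1)^{\alpha-2},\ (u_2/u)^2\big\}\le16D^2 .
\]
Put \(\Theta=(16D^2)^{1/\min(\alpha-2,\,2)}\ge8\). Within one interval, the level set therefore contains no three points whose successive ratios both exceed \(\Theta\). Its measure with respect to \(du/u\) is then at most \(3\log\Theta\le C\log D\). Sum over the intervals and apply lemma \ref{lem:red}. \textbf{Lemma \ref{lem:fixed} is proved.}
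\end{proof}

\subsection{Averaged Mass Condition}\label{sec:avg}

\begin{lemma}\label{lem:avg}
For every \(\alpha\ge0\) we have \(\int_{\mathcal H}\sigma_D(h)\,dh\le C\log D\), and hence \(\int_{\mathcal H}\int_IT_h\mu\,dx\,dh\le C\).
\end{lemma}

\begin{proof}
If one window contains another, its weight \(W\) is pointwise at least as large. So \(H(x,h)\) is nondecreasing in \(h\), and with \(u=|x-z|<1\) we have
\[
H(x,h-u)\le H(z,h)\le H(x,h+u).
\]
Thus \(J_x=\{h:(x,h)\in\mathcal S_D\}\) is an interval. If \(h\in J_x\) is farther than \(u\) from both of its ends, then \(H(z,h)/(\lambda u^2)\in[1/D,D]\). Therefore
\[
|J_x|\le2u+\big|\{h\in\mathcal H:\ 1/D\le H(z,h)/(\lambda u^2)\le D\}\big| .
\]
Integrate with respect to \(dx/u\). For fixed \(h\), the set of \(u>0\) satisfying the last double inequality has measure \(\log D\) with respect to \(du/u\). Fubini's theorem gives the first claim, and lemma \ref{lem:red} gives the second. \textbf{Lemma \ref{lem:avg} is proved.}
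\end{proof}

\subsection{Failure of the Bounded Mass Condition for \(\alpha\le2\)}

\begin{lemma}\label{lem:fail}
Let \(\alpha\le2\) and \(0<y\le1/8\). There is a measure \(\mu\) on \([-1,5/4]\), of mass between \(1\) and \(m+2\), such that
\[
T_1\mu(x)\ge c/x\qquad\text{for }y^{3/2}\le x\le y/2 .
\]
In particular, \(\int_0^1T_1\mu\to\infty\) as \(y\to0\).
\end{lemma}

\begin{proof}
Let \(r=\lfloor m/2\rfloor\). Put \(a_1=0\), fix distinct points \(a_2,\dots,a_r\) in \([1/4,1/2]\), and let \(R(s)=\prod_l(s-a_l)\). Let \(\nu\) be the measure on \([1,5/4]\) with \(\nu([1,1+u])=u^{2-\alpha}\) for \(0<u\le1/4\). For \(\alpha=2\) it is a unit atom at \(1\). Put
\[
\mu=\sum_{l=1}^r\delta_{a_l}+\nu+\mathbf 1\{m\text{ is odd}\}\,y^{2-\alpha}\delta_{y-1}.
\]
For \(x\) in the stated range, the measure \(K(s-x)\mu(ds)\) gives
\begin{itemize}
\item mass \(\asymp1\) to each \(a_l\);
\item mass \(\asymp x^2\) to each of \([1,1+x/2]\) and \([1,\infty)\);
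\item mass \(\asymp y^2\) to the point \(y-1\), if \(m\) is odd.
\end{itemize}
So \(\mu_{x,1}\) has mass \(\asymp1\). It is nondegenerate, because a nonzero member of \(\Pol_m^+\) has at most \(r\) zeros in \((-1,1)\). Let \(\Lambda\) be its Christoffel polynomial. By the lower bound in \eqref{eq:point}, it suffices to show that \(\Lambda(0)\le C\) and \(\ell(0)\le Cx\).

Let \(A\in\Pol_{k_i}\) satisfy \(\int A(s)^2(K\omega_i)(s-x)\,\mu(ds)\le1\). Then \(|A(a_l)|\le C\) for all \(l\). If \(k_i=r-1\), this already gives \(|A(x)|\le C\). If \(k_i=r\), there is also a point \(s^*\) with \(|A(s^*)|\le C/x\). For \(i=1\) it lies in \([1,1+x/2]\). For \(i=2\) the degree \(m\) is odd, and we take \(s^*=y-1\).

Interpolate \(A\) at \(a_1,\dots,a_r,s^*\). The coefficient of \(A(s^*)\) in \(A(x)\) is \(R(x)/R(s^*)\), which is at most \(Cx\) in absolute value. The other coefficients are bounded. Hence \(|A(x)|\le C\), and so \(\Lambda(0)\le C\).

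Next, the polynomial \(Q(t)=\omega_1(t)R(t+x)^2\in\Pol_m^+\) satisfies
\[
\int Q\,d\mu_{x,1}\le C(x^2+y^3)\le Cx^2 .
\]
At \(t=\ell(0)/8\) we have \(t+x\le3/16\), so \(Q(t)\ge c\,\ell(0)^2\). Also \(\Lambda(t)\le C\) by lemma \ref{lem:poly}(b). Now \eqref{eq:chr} gives \(\ell(0)\le Cx\). \textbf{Lemma \ref{lem:fail} is proved.}
\end{proof}

\appendix
\section{Technical Results}

\subsection{Existence and Continuity of the Fit}

Part (a) of the next lemma is standard for exponential families.

\begin{lemma}\label{lem:exist}
(a) The fit of \(\rho\) exists if and only if \(\rho\) is nondegenerate, and it is then the unique solution of \eqref{eq:mom}. The moment vectors \((\int t^jd\rho)_{j\le m}\) of such measures form an open set, on which the fit is continuous.

(b) Let \(\mu^{(l)}\to\mu\) weakly, \(x_l\to x\) and \(h_l\to h>0\), and let \(\mu\) have no atom at \(x\pm h\). Then \(\liminf T_{h_l}\mu^{(l)}(x_l)\ge T_h\mu(x)\), with convergence if \(\mu_{x,h}\) is nondegenerate. In particular, \(\mu\mapsto\int_JT_h\mu\,dx\) is weakly lower semicontinuous for every interval \(J\).
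\end{lemma}

\begin{proof}
(a) The functional \eqref{eq:lik} is strictly concave. Its stationarity equation is \eqref{eq:mom}, which forces nondegeneracy. Conversely, let \(\rho\) be nondegenerate and \(q\ne0\). Then \(L(\tau q)\to-\infty\) as \(\tau\to\infty\). This is due to the exponential term if \(q>0\) somewhere in \([-1,1]\), and to \(\int q\,d\rho<0\) otherwise. So the maximum is attained.

The map from \(q\) to the moments of \(Ke^q\) is injective and has a positive definite Jacobian matrix. The inverse function theorem gives the rest.

(b) The functions \(t^jK(t)\) are bounded and are continuous except possibly at \(\pm1\), so the local moments converge. In the nondegenerate case apply (a). Otherwise \(T_h\mu(x)=0\). The last claim follows from Fatou's lemma. \textbf{Lemma \ref{lem:exist} is proved.}
\end{proof}

\subsection{Facts about Polynomials}

\begin{lemma}\label{lem:poly}
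Let \(R\in\Pol_m\), and let \(J\) be a segment of length \(r\) in the complex plane.
\begin{enumerate}
\item[(a)] \(|R^{(j)}(z)|\le Cr^{-j}\big(1+\operatorname{dist}(z,J)/r\big)^{m-j}\max_J|R|\) for all complex \(z\) and \(0\le j\le m\).
\item[(b)] If \(R(t)\ne0\) and \(|z-t|\le\vartheta\,\delta_R(t)\) with \(0<\vartheta<1\), then \((1-\vartheta)^m\le|R(z)/R(t)|\le(1+\vartheta)^m\).
\item[(c)] If \(t\in J\) and \(0<\max_J|R|\le B|R(t)|\), then \(\delta_R(t)\ge cr/B\).
\item[(d)] If \(R\ge1\) on \([-1,1]\), then \(\int_{-1}^1(R\,\delta_R)^{-1}dt\le C\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by scaling from the equivalence of norms on complex polynomials of degree at most \(m\). For (b), factor \(R\) into linear terms. For (c), part (a) gives \(|R'|\le CB|R(t)|/r\) within distance \(r\) of \(t\).

For (d), let \(l\ge1\). The set \(\{t\in[-1,1]:R(t)\le2^l\}\) consists of at most \(m+1\) intervals. Let \(J\) be one of them. By (c), each zero \(\zeta\) of \(R\) satisfies
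\[
|t-\zeta|\ge\max\{|t-\operatorname{Re}\zeta|,\ c2^{-l}|J|\},\qquad t\in J .
\]
Hence \(\int_J\delta_R^{-1}dt\le Cl\). The integral in (d) is therefore at most \(C\sum_ll2^{-l}\). \textbf{Lemma \ref{lem:poly} is proved.}
\end{proof}

\subsection{Interpolation of the Local Height}

\begin{lemma}\label{lem:interp}
Let \(\Lambda\in\Pol_m\) satisfy \(\Lambda\ge1\) on \([-1,1]\), and define \(\ell\) and \(v\) as in section \ref{sec:level2}. Then there is \(U\in\Pol_m\) with \(|U-v|\le C\Lambda\) on \([-1,1]\).
\end{lemma}

\begin{proof}
If \(\Lambda\) is constant, then \(v\) is bounded and we take \(U=0\). Otherwise \(\Lambda\) has at most \(m-1\) complex critical values. Choose \(a\in[0,1/2]\) at distance at least \(1/(4m)\) from all of them. The zeros \(\zeta_j\) of \(\Lambda-a\) are then simple. For \(t\in[-1,1]\) put
\[
r_j=1/|\Lambda'(\zeta_j)|,\qquad D_j=|t-\zeta_j|/r_j .
\]
The branch of the inverse function of \(\Lambda\) that sends \(a\) to \(\zeta_j\) is univalent on the disc \(|w-a|<1/(4m)\). By Koebe's one-quarter theorem, its image contains the disc \(|z-\zeta_j|<r_j/(16m)\). On this disc \(|\Lambda|<1\). In particular the disc misses \([-1,1]\), and so \(D_j\ge c\).

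We claim that
\begin{equation}\label{eq:delta}
c\,r_jD_j^{1-m}\le\delta_\Lambda(t)\le C\,r_jD_j .
\end{equation}
Apply lemma \ref{lem:poly}(a) to a diameter of the disc. It gives \(|\Lambda'(z)|\le CD_j^{m-1}/r_j\) for \(|z-t|\le r_jD_j\). Since \(\Lambda(t)\ge1\), the lower bound follows. The upper bound follows from \(|\Lambda(\zeta_j)|\le\Lambda(t)/2\) and lemma \ref{lem:poly}(b) with \(\vartheta=1/(4m)\).

Let \(e(z)=\min(|z-1|,|z+1|)\). Then \(|e(t)-e(\zeta_j)|\le r_jD_j\). Together with \eqref{eq:delta}, this shows that both ratios
\[
\frac{\delta_\Lambda(t)}{r_j}\qquad\text{and}\qquad\frac{\delta_\Lambda(t)+e(t)}{r_j+e(\zeta_j)}
\]
lie between \(c(1+D_j)^{-m}\) and \(C(1+D_j)\). Also \(\ell(t)+1-|t|\asymp\min\{1,\delta_\Lambda(t)+e(t)\}\). Hence the numbers
\[
v_j=-\log\min\{1,r_j\}-\alpha\log\min\{1,r_j+e(\zeta_j)\},
\]
which do not depend on \(t\), satisfy \(|v(t)-v_j|\le C\log(2+D_j)\).

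The Lagrange polynomials at the nodes \(\zeta_j\) are
\[
L_j(t)=\frac{\Lambda(t)-a}{\Lambda'(\zeta_j)(t-\zeta_j)} .
\]
They sum to \(1\), and \(|L_j(t)|\le\Lambda(t)/D_j\). For \(U=\operatorname{Re}\sum_jv_jL_j\) we obtain
\[
|U(t)-v(t)|\le\sum_j|v_j-v(t)|\,|L_j(t)|\le C\Lambda(t)\sum_j\frac{\log(2+D_j)}{D_j}\le C\Lambda(t).
\]
\textbf{Lemma \ref{lem:interp} is proved.}
\end{proof}

\end{document}
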